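# Exact structure testing of monotone functional networks is undecidable with a single shared input

Claude

*Autonomous unpublished manuscript*

**Abstract** Functional networks describe a biological response as a concatenation of unknown sub-models. If the network is a tree with strictly monotone nodes, second-order differential identities tell whether a given response fits its structure. We show that no such test can cover all networks in which a single input reaches the output along several paths. We construct a fixed feed-forward network with one such input and at most two incoming edges per node. It is undecidable whether this network represents a given polynomial of bounded degree exactly, on a box, with strictly monotone node functions. This holds for every regularity of the nodes from continuous to $C^\infty$. All polynomials in the construction are representable on each of two overlapping parts of the box, so they pass every necessary local test. All become representable on the whole box when one fixed edge is added.

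## 1 Introduction

A drug rarely acts at only one place in a signalling network. Even when the pathways from the stimuli to a readout merge as in a tree, the dose of one inhibitor may enter them at several sites and through several intermediates. Network reengineering tries to identify these sites from the input-output relation alone. Its most basic task is the structure test: given a network and a response, decide whether some choice of node functions produces that response.

Schuppert [1] approached this task for trees of strictly monotone black-box nodes, building on the identification theory in [2]. His Structure-Constraint Theorem relates the topology to differential identities for triplets of inputs, and his reconstruction algorithm reads the tree from them. He names the restriction to trees as a drawback. Identities of this type go back to Leontief [3]. Farhoodi, Filom, Jones and Kording [4] proved that they characterize tree functions, locally for non-degenerate analytic functions and globally for polynomials.

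Beyond trees, Filom, Kording and Farhoodi [5] showed that necessary differential equations exist whenever each node has fewer inputs than the network. They conjectured that finitely many equations and inequalities characterize the generic germs computed by a network, and they verified this for some networks with repeated inputs. It is therefore natural to expect a more complicated, but still effective, structure test for networks close to trees.

We show that this expectation fails for exact representation on a prescribed box. One input with several paths to the output suffices to make the test undecidable. The network is fixed, every node is a strictly monotone black box, and the response is an explicitly given polynomial. Undecidability is known for power series solutions of partial differential equations [6] and for network coding over finite alphabets [7]. We are not aware of an earlier result of this kind for superpositions of unknown real functions along a given graph.

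We first recall the tree case and state the theorem. We then translate the halting problem into linear functional equations and pack these into a single variable. Finally we construct a response which forces the black boxes of a network to solve them.

## 2 Structure testing for functional networks with shared inputs

**Definition 1** A *functional network* $S$ is a finite directed acyclic graph with one sink, the output. Its sources are the *inputs*, and its other vertices are the *nodes*. An input is *private* if it has exactly one path to the output, and *shared* otherwise.

Let the inputs range over a compact box $\Omega$. A choice of continuous node functions gives every vertex a *signal*, which is a function on $\Omega$. The *box of a node* is the product of the ranges of its incoming signals.

- $S$ *represents* $y$ on $\Omega$ if the output signal can be made equal to $y$ by node functions that are continuous and strictly monotone in each argument on their boxes.
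- $S$ *smoothly represents* $y$ if these functions can be chosen $C^\infty$, with first partial derivatives that vanish nowhere on their boxes.

Both directions of monotonicity are allowed, corresponding to activation and inhibition. The networks without shared inputs are exactly the trees.

**Lemma 1** *Let $S$ represent $y$, and let $X\neq\emptyset$ be the set of private inputs upstream of a node $v$. When all other inputs are fixed, $y$ and the signal of $v$ have the same level sets as functions of $X$.*

*Proof* There is exactly one path from $v$ to the output. The other arguments of the nodes on this path do not depend on $X$, since the inputs in $X$ are private. Hence $y$ is a strictly monotone function of the signal of $v$. □

The next statement is essentially known [1, 3, 4]. We include a proof because it marks the boundary of our result.

**Proposition 1** *Let $S$ be a tree and $y$ a polynomial with positive first partial derivatives on $[0,1]^d$. The following are equivalent:*

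1. *$S$ represents $y$;*
2. *$y_{x_i}y_{x_jx_k}=y_{x_j}y_{x_ix_k}$ whenever some node has $x_i$ and $x_j$, but not $x_k$, upstream;*
3. *$S$ smoothly represents $y$.*

*Proof* Assume 1, and let $X$ be the inputs upstream of a node $v$. By Lemma 1, the level sets of $y$ in $X$ do not depend on the remaining inputs $X'$. Neither do their normal directions, which gives 2.

Assume 2. Put $u_v(X)=y(X,0)$, and let $\gamma_v(c)$ be the point on the diagonal of the $X$-cube where $u_v=c$. For $0<\lambda\le1$ there is a unique $\kappa(\lambda)\in[0,1]$ such that $(1-\lambda)X+\lambda\kappa(\lambda)(1,\dots,1)$ lies in the level set of $u_v$ through $X$. This curve joins $X$ to $\gamma_v(u_v(X))$. By 2, $\nabla_Xy(X,X')$ is parallel to $\nabla u_v(X)$, so
$$y(X,X')=y\big(\gamma_v(u_v(X)),X'\big).$$
Give a node $v$ with predecessors $v_1,\dots,v_k$ the function $u_v(\gamma_{v_1}(c_1),\dots,\gamma_{v_k}(c_k))$, where $\gamma$ is the identity for an input. It is smooth with positive partial derivatives, and by induction its signal is $u_v$. This gives 3, which implies 1. □

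For trees, the test thus consists of finitely many polynomial identities. With one shared input the situation is as follows.

**Theorem 1** (Shared-Input Theorem) *Let $H\subseteq\mathbb N$ be recursively enumerable. There exist*

- *a network $S$ with one shared input $x$, with $d$ private inputs, and with at most two incoming edges per node, and*
- *a computable sequence $(y_t)_{t\in\mathbb N}$ of polynomials of bounded degree, with rational coefficients and positive first partial derivatives on $\Omega=[-1,1]\times[0,1]^d$,*

*such that:*

(i) *if $t\notin H$, then $S$ smoothly represents $y_t$ on $\Omega$;*

(ii) *if $t\in H$, then $S$ does not represent $y_t$ on $\Omega$;*

(iii) *for every $t$, $S$ smoothly represents $y_t$ on $\Omega\cap\{x\le1/5\}$ and on $\Omega\cap\{x\ge-1/5\}$;*

(iv) *a fixed network $S^+$, obtained from $S$ by adding one edge from $x$ to a node, smoothly represents every $y_t$ on $\Omega$.*

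**Remark** Statement (i) provides the most regular nodes, and (ii) excludes even continuous ones. The theorem therefore covers every intermediate class, including the strictly monotone nodes with bounded second derivatives used in [1].

## 3 First step: from register machines to affine functional equations

We write $f\equiv g$ on an interval if $f-g$ is constant there.

**Definition 2** An *affine system* for unknown functions $F_j:\mathbb R\to\mathbb R$ is a finite list of equations
$$\sum_k m_k\,F_{j_k}(a_ku+b_k)\equiv e\,u\quad\text{on }[\alpha,\beta],$$
with $m_k\in\mathbb Z$, $e\in\{0,1\}$, and rational $a_k>0$, $b_k$ and $\alpha<\beta$. Its *pattern* consists of the numbers $m_k$, $j_k$ and $e$ of all equations.

**Proposition 2** *For every recursively enumerable $H$ there is a computable sequence of affine systems $\Sigma_t$, all with the same pattern, such that $\Sigma_t$ has a smooth solution if $t\notin H$ and no continuous solution if $t\in H$.*

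The proof stores registers in prime exponents, following Minsky [8] and Conway [9]. Berg and Meinardus [10] expressed the Collatz iteration by linear functional equations in a related way.

*Proof* **The machine.** A register machine has finitely many states, among them a start state and a halting state. It acts on a positive integer $n$, whose exponents at finitely many primes are the registers. Every non-halting state carries an instruction of one of two types:

- (I) multiply $n$ by $p$ and go to state $k'$;
- (II) if $p\mid n$, divide $n$ by $p$ and go to $k'$; otherwise go to $k''$.

By [8, Chapter 11] there is such a machine which, started on $n=2^t$, halts if and only if $t\in H$.

We slow it down with one additional register. Before each original instruction, every original register is emptied into the new one, unit by unit, and then refilled. If the sum of the registers is $s$, this takes at least $s$ steps and never raises the sum above $s$. An original instruction raises the sum by at most one. So the sum cannot reach $t+j$ in fewer than $j(j-1)/2$ steps. The run $(k_i,n_i)_{i\ge0}$ from $n_0=2^t$ therefore satisfies
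$$\log n_i=O(\sqrt i)\qquad(i\to\infty).\tag{1}$$

**The system.** Let $\Pi$ be the product of all register primes. For each of them define
$$\mu_pF(u)=F(pu),\qquad \delta_pF(u)=\frac1p\sum_{j=0}^{p-1}F\Big(\frac{u+j}p\Big),\qquad \pi_pF(u)=\frac1p\sum_{j=0}^{p-1}F\Big(u+\frac jp\Big).$$
For a tuple $g=(g_k)$ indexed by the states, let $\Phi g$ be the sum of the following contributions:

- a state $k$ of type (I) contributes $\mu_pg_k$ to component $k'$;
- a state $k$ of type (II) contributes $\delta_pg_k$ to component $k'$ and $g_k-\pi_pg_k$ to component $k''$;
- the halting state contributes nothing.

Let $\varepsilon_k$ be $1$ for the start state and $0$ otherwise. The system $\Sigma_t$ has the unknowns $h$ and $g_k$, and reads
$$
\begin{aligned}
F(u+1)-F(u)&\equiv0 &&\text{on }[0,2^t+\Pi],\text{ for each unknown }F, &&\text{(2a)}\\
\pi_ph&\equiv0 &&\text{on }[0,1],\text{ for each }p\mid\Pi, &&\text{(2b)}\\
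h(u)&\equiv u &&\text{on }[0,1/(4\Pi)], &&\text{(2c)}\\
g_k(u)&\equiv\varepsilon_k h(2^tu)+\tfrac14(\Phi g)_k(u) &&\text{on }[0,1],\text{ for each }k, &&\text{(2d)}\\
g_{\rm halt}&\equiv0 &&\text{on }[0,1]. &&\text{(2e)}
\end{aligned}
$$
After multiplying (2b) and (2d) by $4\Pi$, this is an affine system whose pattern does not depend on $t$.

**Solving (2d).** Let $h$ be continuous and 1-periodic, with $\pi_ph=0$ for all $p\mid\Pi$. Put $h_n(u)=h(nu)$. Then $\mu_ph_n=h_{pn}$. If $p\mid n$, then $\delta_ph_n=h_{n/p}$ and $\pi_ph_n=h_n$. If $p\nmid n$, then $nj$ runs through all residues modulo $p$, so $\delta_ph_n=\pi_ph_n=0$.

Encode a configuration $(k,n)$ as the tuple with $h_n$ in component $k$ and zero elsewhere. Then $\Phi$ maps each non-halting configuration to its successor, and a halting one to zero. Hence
$$g_k=\sum_{i:\,k_i=k}4^{-i}h_{n_i}\tag{3}$$
satisfies (2d) with equality. It is the only continuous 1-periodic tuple that does so, because $\Phi$ has norm at most $3$ for the norm $\sum_k\sup|g_k|$.

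**The case $t\notin H$.** Choose a smooth 1-periodic function $b$ that equals $u$ for $|u|\le1/(4\Pi)$ and vanishes at distance at least $1/(2\Pi)$ from $\mathbb Z$. Set
$$h=\prod_{p\mid\Pi}\frac{1-\pi_p}{1-1/p}\;b .$$
The $\pi_p$ are commuting projections on periodic functions, so $\pi_ph=0$. The product is a linear combination of translations by multiples of $1/\Pi$ modulo $1$, in which the trivial translation has coefficient $1$. Thus (2c) holds.

By (1), $\sum_i4^{-i}n_i^r<\infty$ for every $r$, so the functions (3) are smooth. Since the machine never halts, $g_{\rm halt}=0$.

**The case $t\in H$.** Suppose there is a continuous solution. All arguments in (2) lie in $[0,2^t+\Pi+1]$. By (2a), each unknown is there the sum of an affine function and a 1-periodic function of mean zero. The operators $\mu_p,\delta_p,\pi_p$ and $F\mapsto F(2^t\,\cdot)$ preserve both kinds of function.

If such a sum is constant on $[0,1]$, comparing $u=0$ with $u=1$ shows that its slope is zero, and then its periodic part vanishes. So the periodic parts satisfy (2b), (2d) and (2e) with equality. Moreover $h$ has slope zero by (2b), so its periodic part $h^\circ$ is nonzero by (2c).

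If the machine halts at step $i$, uniqueness and (3) show that the periodic part of $g_{\rm halt}$ is $4^{-i}h^\circ_{n_i}\ne0$. This contradicts (2e). □

## 4 Second step: packing the equations into one variable

A network does not let us declare two nodes to be the same unknown function. We therefore rewrite affine systems using only operations that black boxes can be forced to perform. Let $I=[-1,1]$ and $\mathrm{id}(x)=x$.

**Definition 3** An *expression* $E$ is a finite rooted binary tree. Its inner vertices are labelled $+$ or $\cap$. Each leaf is labelled by a function $W\in\mathbb Q(x)$ without poles in $I$, and is written $[W]$. The *shape* of $E$ is the tree with the leaf labels omitted. For a leaf we put
$$[W]^0=\{f\in C(I): W(x)=W(x')\Rightarrow f(x)=f(x')\},\qquad [W]^\infty=\{\varphi\circ W:\varphi\in C^\infty(\mathbb R)\}.$$
Taking sums and intersections along the tree defines vector spaces $E^\infty\subseteq E^0$, which contain the constants. The same definition applies over any subinterval of $I$.

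Sums of the leaf spaces are the linear superpositions of approximation theory [11]. Encoding linear relations by sums and intersections of subspaces is a classical device, used for undecidability in modular lattices by Hutchinson [12] and Lipshitz [13].

**Proposition 3** *From an affine system one can compute an expression $E$ with the following properties. Its shape depends only on the pattern, its labels have numerator and denominator of degree at most two, and:*

(a) *if $\mathrm{id}\in E^0$, the system has a continuous solution;*

(b) *if the system has a smooth solution, then $\mathrm{id}\in E^\infty$;*

(c) *over each of the intervals $[-1,1/5]$ and $[-1/5,1]$, we always have $\mathrm{id}\in E^\infty$.*

*Proof* **Normal form.** Let $\Lambda$ be a rational interval containing all intervals and all arguments of the system. We make three changes.

1. For each unknown $F$, add an unknown $\bar F$ with $F+\bar F\equiv0$ on $\Lambda$.
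2. Split the terms of the original equations into terms with coefficient $\pm1$. Replace each term $\pm F(au+b)$ by $F^*(au+b)$, with a new unknown $F^*$ for each term. On $\Lambda$, impose $F^*+\bar F\equiv0$ for a plus sign and $F^*+F\equiv0$ for a minus sign.
3. Add an unknown $\iota$ with $\iota(u)\equiv u$ on $\Lambda$. In every equation with right side $0$, add $\iota(u)$ on the left and $u$ on the right.

Now translate the variable in each equation, and also the arguments of the unknowns. We obtain
$$\sum_{j\in A_i}F_j(\tau_{ij}x)\equiv x\quad\text{on }J_i,\qquad i=1,\dots,k.\tag{4}$$
Here the $\tau_{ij}$ are increasing affine maps and the compact intervals $J_i$ are pairwise disjoint. All $\tau_{ij}J_i$ lie in a compact interval $B$ disjoint from the $J_i$. These changes preserve both continuous and smooth solvability.

**Factorization.** By an *involution* we mean a map $x\mapsto c-x$, or a map $x\mapsto x_0+c/(x-x_0)$ with $c>0$. Each $\tau=\tau_{ij}$ is a product $\sigma_2\sigma_1$ of involutions:

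- if $\tau x=x+b$, take $\sigma_1x=c-x$ and $\sigma_2x=c+b-x$;
- if $\tau x=x_0+\kappa(x-x_0)$ with $\kappa\ne1$, take $\sigma_1x=x_0+c/(x-x_0)$ and $\sigma_2x=x_0+\kappa c/(x-x_0)$.

In the second case $x_0\notin J_i$, because $J_i\cap\tau J_i=\emptyset$. In both cases a large rational $c$ makes $\sigma_1J_i$ disjoint from $J_i\cup\tau J_i$.

Conjugate all maps by a scaling $x\mapsto\lambda x$, and replace $F_j(x)$ by $\lambda F_j(x/\lambda)$. For small rational $\lambda>0$, all the intervals above then lie in $[-1/2,1/2]$.

**Four building blocks.** Say that $E$ *describes* a space $V\subseteq C(I)$ if $E^0\subseteq V$ and every smooth member of $V$ lies in $E^\infty$. This relation is compatible with intersections. We use the same symbol for a space and for the expression constructed to describe it.

*1. For $|a|\le1/2$, the space $\mathrm{Right}(a)$ of functions constant on $[a,1]$ is described by $[W]\cap[\tilde W]$, where*
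$$W=(x-a)(x-1),\qquad \tilde W=W/(2-x).$$
The function $W$ is invariant under $x\mapsto1+a-x$, and $\tilde W$ under $x\mapsto2-(2-a)/(2-x)$. Both maps preserve $[a,1]$ and exchange its endpoints. Their composition is a non-identity Möbius map fixing $a$ and $1$. All its orbits in $(a,1)$ converge to the same endpoint, so a continuous invariant function is constant on $[a,1]$.

Conversely, the only critical points of $W$ and $\tilde W$ in $I$ are $(1+a)/2$ and $2-\sqrt{2-a}$, respectively. Both exceed $\max(a,1/5)$. Thus $W$ maps $[-1,a]$ diffeomorphically onto $[0,W(-1)]$, while $W\le0$ on $[a,1]$.

Let $f\in\mathrm{Right}(a)$ be smooth. Define $\varphi$ on $[0,W(-1)]$ by $\varphi\circ W=f$ on $[-1,a]$, and put $\varphi=f(a)$ on the negative axis. All derivatives of $f$ vanish at $a$, so $\varphi$ is smooth and extends smoothly to $\mathbb R$. We have $f=\varphi\circ W$ on $I$. The same argument applies to $\tilde W$.

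Reflection gives an expression for the space $\mathrm{Left}(b)$ of functions constant on $[-1,b]$.

*2. For $J=[a,b]\subseteq[-1/2,1/2]$ with $a<b$, the space $Z(J)$ of functions constant on $J$ is described by $\mathrm{Right}(a)+\mathrm{Left}(b)$.*

One inclusion is clear. For smooth $f\in Z(J)$, let $f_1=f$ on $[-1,b]$ and $f_1=f(b)$ on $[a,1]$. Then $f_1\in\mathrm{Right}(a)$ and $f-f_1\in\mathrm{Left}(b)$ are smooth.

For a map $\tau:J\to I$, let $M(\tau,J)$ be the space of functions with $f\circ\tau\equiv f$ on $J$.

*3. Let $\sigma$ be an involution, and let $J$ and $\sigma J$ be disjoint compact intervals in $[-1/2,1/2]$. Then $M(\sigma,J)$ is described by $[W_\sigma]+(Z(J)\cap Z(\sigma J))$, where, according to the type of $\sigma$,*
$$W_\sigma=(2x-c)^2\qquad\text{or}\qquad W_\sigma=\frac{x-x_0}{(x-x_0)^2+c}.$$
One inclusion follows from $W_\sigma\circ\sigma=W_\sigma$. The critical points of $W_\sigma$ are the fixed points of $\sigma$, so none lies in $J$. Given a smooth $f\in M(\sigma,J)$, we can therefore choose a smooth $\varphi$ with $\varphi\circ W_\sigma=f$ on $J$. Then $f-\varphi\circ W_\sigma$ is constant on $J$ and on $\sigma J$.

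*4. For $\tau=\tau_{ij}=\sigma_2\sigma_1$ and $J=J_i$, the space $M(\tau,J)$ is described by*
$$\big(M(\sigma_1,J)\cap M(\sigma_2,\sigma_1J)\big)+\big(Z(J)\cap Z(\tau J)\big).$$
Again one inclusion is clear. Given a smooth $f\in M(\tau,J)$, choose a smooth $g$ that equals $f$ on $J\cup\tau J$ and $f\circ\sigma_1$ on $\sigma_1J$. Then $g$ lies in the first summand and $f-g$ in the second.

**The expression.** Put
$$U_j=\bigcap_{i:\,j\in A_i}M(\tau_{ij},J_i)\ \cap\bigcap_{i:\,j\notin A_i}Z(J_i),\qquad E=\Big(\bigcap_iZ(J_i)\Big)+\sum_jU_j .$$
With a fixed bracketing, the shape of $E$ depends only on the pattern.

For (a), write $\mathrm{id}=f_0+\sum_jf_j$ according to this sum. On $J_i$ we get $x\equiv\sum_{j\in A_i}f_j(\tau_{ij}x)$. So continuous extensions of the $f_j$ solve (4).

For (b), let $(F_j)$ be a smooth solution of (4). Choose a smooth $f_j$ that equals $F_j$ on $B$, equals $F_j\circ\tau_{ij}$ on $J_i$ when $j\in A_i$, and vanishes on the other $J_i$. Then $f_j\in U_j^\infty$, and $\mathrm{id}-\sum_jf_j$ is smooth and constant on each $J_i$.

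For (c), recall that $W$ and $\tilde W$ have no critical point in $[-1,1/5]$. Over this interval $\mathrm{Right}(a)^\infty$ therefore contains every smooth function. Hence so do all $Z(J_i)^\infty$, and so does $E^\infty$. Over $[-1/5,1]$ use $\mathrm{Left}(b)$. □

## 5 Third step: forcing black-box nodes to evaluate an expression

**Proposition 4** *For every shape there are a network $S$, with one shared input $x$ and at most two incoming edges per node, and a network $S^+$ with one additional edge from $x$, such that the following holds. From an expression $E$ of this shape one can compute a polynomial $y_E$ with rational coefficients and positive first partial derivatives on $\Omega=I\times[0,1]^d$. Its degree is bounded in terms of the shape and the degrees of the labels, and:*

(a) *if $S$ represents $y_E$ on $\Omega$, then $\mathrm{id}\in E^0$;*

(b) *if $\mathrm{id}\in E^\infty$ over a compact interval $I'\subseteq I$, then $S$ smoothly represents $y_E$ on $I'\times[0,1]^d$;*

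(c) *$S^+$ smoothly represents $y_E$ on $\Omega$.*

The idea is to follow each relevant node by a ruler node with its own private input. The ruler fixes the scale of the hidden signal, leaving only an offset that depends on $x$. The response then forces these offsets to add or to agree, as $E$ prescribes. Building a scale from a ruler is the standard-sequence idea of measurement theory [14].

*Proof* Add a rational constant to each label so that $W\ge1$ on $I$. Then replace each leaf $[W]$ by a pair of *twins* $[W]+[W]$. Neither change affects $E^0$ or $E^\infty$.

**The network.** There is a node $z$ fed by $x$. For each leaf $\ell$ of $E$ there is a node fed by $x$ and $z$, whose signal we call $w_\ell(x)$.

The *block* of an expression with root $\rho$ has its own private inputs: $s_v$ for each leaf, $r_v$ for each vertex, and one further input $q$. Its nodes $N_v$, $R_v$ and $A$ produce the signals
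$$
\begin{aligned}
u_v&=N_v(s_v,w_v) &&\text{at a leaf }v,\\
u_v&=N_v(c_{v'},c_{v''}) &&\text{at a vertex with children }v',v'',\\
c_v&=R_v(u_v,r_v) &&\text{at every vertex},
\end{aligned}
$$
and the block output $A(c_\rho,q)$.

The network $S$ contains the block of $E$, called the *main block*. For each leaf $\ell$ of $E$ it also contains a *probe*. This is the block of the one-leaf expression $[W_\ell]$, fed by the same signal $w_\ell$. A chain of two-input nodes collects all block outputs. The output node is fed by the end of this chain and by $x$. Only $x$ is shared. Let $d$ be the number of private inputs.

The network $S^+$ has an additional edge from $x$ to the node $R_\rho$ of the main block.

**The response.** In each block define $Q_v=s_v$ at the leaves, and otherwise
$$Q_v=G_v(Q_{v'}+r_{v'},\,Q_{v''}+r_{v''}),\qquad 
G_v(a,b)=\begin{cases}a+b&\text{for the label }+,\\[2pt] \dfrac{a+b}2+\dfrac{(a-b)^2}{8d}&\text{for the label }\cap.\end{cases}$$
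On $[0,d]^2$ the partial derivatives of $G_v$ lie in $[1/4,1]$. By induction, $Q_v+r_v$ lies between $0$ and the number of its variables, which is at most $d$. Hence $Q_v$ has positive partial derivatives in all its variables, and its range is an interval $[0,m_v]$ with $m_v>0$.

Let $P(x)=x+2$ in the main block and $P=W_\ell$ in the probe of $\ell$. Put
$$T=(Q_\rho+r_\rho+P(x))(1+q),\qquad Y=\sum_{\text{blocks}}T,\qquad y_E=D(x)\,Y+Kx .$$
Here $D$ is the product of the squared denominators of the labels in lowest terms, so $D>0$ on $I$. The integer $K$ exceeds both $\max_\Omega|\partial_x(DY)|$ and $\max_I|D'|\cdot\max_\Omega Y$. Then $y_E$ is a computable polynomial with positive first partial derivatives and the asserted degree bound.

**Proof of (b) and (c).** Since $x+2\in E^\infty$, the vertices of $E$ carry smooth functions $f_v$ on $I'$ with the following properties:

- $f_\rho=x+2$;
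- $f_v=f_{v'}+f_{v''}$ at a label $+$;
- $f_v=f_{v'}=f_{v''}$ at a label $\cap$;
- $f_\ell=\varphi_\ell\circ W_\ell$ at the leaves.

In each pair of twins, add $Cw$ to one of the functions $\varphi_\ell(w)$ and subtract it from the other. For large $C$, no $\varphi_\ell'$ vanishes on $W_\ell(I')$. In the probes take $\varphi_\ell(w)=w$. Increase $C$ so that $C>\max|W_\ell'|$ for all $\ell$, and choose
$$z=x,\qquad w_\ell=W_\ell(x)+C(x-z),\qquad N_\ell(s,w)=s+\varphi_\ell(w),$$
$$R_v(u,r)=u+r,\qquad A(c,q)=c(1+q).$$
At a label $+$ take $N_v(a,b)=a+b$. At a label $\cap$ take $N_v(a,b)=(a+b)/2+\eta(a-b)$, where $\eta$ is smooth, $|\eta'|\le1/3$, and $\eta(\xi)=\xi^2/(8d)$ for $|\xi|\le d$.

Induction gives $u_v=Q_v+f_v(x)$. So $c_\rho\ge1$, and each block has output $T$. The chain adds these outputs, and the last node computes $D(x)Y+Kx$. All node functions have nonvanishing first partial derivatives on their boxes. This proves (b).

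For (c), start in the main block from $f_v=0$ for all $v$, and adjust the twins as before. At its root use $R_\rho(u,r,x)=u+r+x+2$.

**Proof of (a).** Take any representation of $y_E$ by $S$, and fix a block. By Lemma 1, for fixed $x$ the signals $u_v$, $c_v$ and $A(c_\rho,q)$ have the same level sets as $Q_v$, $Q_v+r_v$ and $T$, respectively.

*Offsets.* Fix a vertex $v$. We can write $u_v=\nu_x(Q_v)$ with $\nu_x$ injective on $[0,m_v]$. Evaluating on the diagonal of the cube of private inputs shows that $\nu_x(a)$ is jointly continuous in $(x,a)$. The level sets of $c_v$ give
$$R_v(\nu_x(a),r)=R_v(\nu_x(a+r),0)\qquad(0\le r\le1,\ \ a,\,a+r\in[0,m_v]).\tag{5}$$

Suppose $\nu_x(a)=\nu_{x'}(a')$ with $a,a'\in(0,m_v)$. Apply (5) at $a,a'$, and then at $a-r,a'-r$. Since $R_v$ is injective in its first argument,
$$\nu_x(a\pm r)=\nu_{x'}(a'\pm r)\quad\text{for all small }r\ge0 .$$
Consider the charts $\nu_x^{-1}$ on the open intervals $O_x=\nu_x((0,m_v))$. The difference of two charts is locally constant on their overlap. It is therefore constant, since the overlap is an interval.

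The union of the $O_x$ is an open interval, by continuity of $\nu$. Continuing one chart along this interval glues the charts, up to additive constants, to a continuous function $\theta_v$. This function is locally injective, hence strictly monotone. We obtain
$$\theta_v(u_v)=Q_v+f_v(x)\qquad\text{whenever }0<Q_v<m_v,\tag{6}$$
where the *offset* $f_v(x)=\theta_v(\nu_x(m_v/2))-m_v/2$ is continuous. The function $\theta_v$ does not depend on $x$.

*Inner vertices.* Set $r_{v'}=r_{v''}=0$. Then $u_v$ is a function of $u_{v'}$ and $u_{v''}$. The values $a=Q_{v'}\in(0,m_{v'})$ and $b=Q_{v''}\in(0,m_{v''})$ can be chosen independently. By (6), there is a function $\Gamma$, independent of $x$, with
$$G_v(a,b)+f_v(x)=\Gamma\big(a+f_{v'}(x),\,b+f_{v''}(x)\big).$$
Let $x$ be close to $x_0$, and let $\alpha,\beta,\gamma$ be the increments of $f_{v'},f_{v''},f_v$ from $x_0$ to $x$. Then
$$G_v(a+\alpha,b+\beta)=G_v(a,b)+\gamma$$
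on a nonempty open set of pairs $(a,b)$.

For the label $+$ this says $\gamma=\alpha+\beta$. For the label $\cap$, comparing the coefficients of $a$ gives $\alpha=\beta$, and then $\gamma=\alpha$. Since $I$ is connected,
$$f_v\equiv f_{v'}+f_{v''}\ \text{ for }+,\qquad f_v\equiv f_{v'}\equiv f_{v''}\ \text{ for }\cap.\tag{7}$$

*The root.* Take $v=\rho$ and $r_\rho=0$. For $a\in(0,m_\rho)$ and small $q>0$, put $a^*=a+q\,(a+P(x))$. The level sets of $T$ give
$$A\big(R_\rho(\nu_x(a),0),q\big)=A\big(R_\rho(\nu_x(a^*),0),0\big).\tag{8}$$
For $x$ close to $x_0$, choose $a,a_0\in(0,m_\rho)$ with $a+f_\rho(x)=a_0+f_\rho(x_0)$. By (6), $\nu_x(a)=\nu_{x_0}(a_0)$.

Use (8) at both points with the same small $q$. Injectivity gives $\nu_x(a^*)=\nu_{x_0}(a_0^*)$, that is, $a^*+f_\rho(x)=a_0^*+f_\rho(x_0)$. Subtracting the two relations yields $a+P(x)=a_0+P(x_0)$. Thus $f_\rho-P$ is locally constant, and
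$$f_\rho\equiv P\quad\text{on }I.\tag{9}$$

*The leaves.* In any block, (6) gives
$$f_\ell(x)=\theta_\ell\big(N_\ell(\tfrac12,w_\ell(x))\big)-\tfrac12 .$$
So the offset of a leaf is an injective function of $w_\ell(x)$. In the probe of $\ell$, this offset is $W_\ell$ up to a constant, by (9). Hence $W_\ell(x)=W_\ell(x')$ implies $w_\ell(x)=w_\ell(x')$.

The main block uses the same signal $w_\ell$, so its offset $f_\ell$ lies in $[W_\ell]^0$. By (7) and induction, $f_\rho\in E^0$. Finally (9) gives $x+2\in E^0$, and hence $\mathrm{id}\in E^0$. □

## 6 Fourth step: consequences for network reengineering

*Proof of Theorem 1* Apply Proposition 3 to the systems $\Sigma_t$ of Proposition 2. This gives expressions $E_t$ of one shape, with labels of bounded degree. Let $S$, $S^+$ and $y_t=y_{E_t}$ be given by Proposition 4.

If $t\notin H$, then $\Sigma_t$ has a smooth solution, and parts (b) of Propositions 3 and 4 give (i). If $S$ represents $y_t$, parts (a) give a continuous solution of $\Sigma_t$, so $t\notin H$. This is (ii). Statement (iii) follows from Propositions 3(c) and 4(b), and (iv) is Proposition 4(c). □

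Now let $H$ be recursively enumerable but not recursive, and fix the resulting networks $S$ and $S^+$.

**Corollary 1** *No algorithm decides whether $S$ represents a given polynomial with rational coefficients on $\Omega$. The same holds for smooth representation. It remains true if the degree is bounded and the polynomial is known to be smoothly represented by $S^+$.*

*Proof* By (i), (ii) and (iv), such an algorithm would decide $H$. □

Thus, even with a correct network and the exact response in hand, one cannot in general decide whether one specified site of action of $x$ is dispensable.

**Corollary 2** *There is a polynomial which $S$ does not represent on $\Omega$, but which satisfies at every point of $\Omega$ every condition necessary for smooth representation by $S$ near that point. In particular, no finite or infinite family of differential equations and inequalities that is necessary for such local representation is sufficient for representation on $\Omega$.*

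*Proof* Take $y_t$ with $t\in H$. Every point of $\Omega$ has one of the two boxes in (iii) as a neighbourhood in $\Omega$. □

**Notes**

a. By Proposition 1, the number of shared inputs in these statements cannot be lowered. For trees, the triplet identities decide the question for the same class of polynomials.

b. The conjecture in [5] concerns generic germs and is not contradicted here. Statement (iii) shows that even a complete local theory would leave the structure test on a box undecidable.

c. The theorem concerns exact representation of specially constructed responses. It makes no claim about generic responses or about fitting within a tolerance. The construction uses cut-off functions, so it does not cover nodes that are required to be analytic. We have not tried to minimize the size of $S$.

## 7 Conclusion

The direct reengineering method of [1] rests on each input having a unique path to the output. We have shown that giving up this assumption for one input already makes exact structure testing with strictly monotone nodes undecidable, for a fixed network and polynomial responses.

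The mechanism is that a hidden intermediate can take the same value at different doses. The unknown functions downstream must then agree at these doses, and such agreements can encode an arbitrary computation. A general extension of the method beyond trees must therefore restrict the problem, for example to local representations, to generic responses, or to fits of limited accuracy.
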